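# Tight Revenue Bounds for Rich Auction Classes under Market Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Prasad, and Sandholm showed that a sufficiently rich class of auctions contains one that preserves some revenue when each bidder participates independently with probability $p$. They asked for the tight bound. We show that under their hypotheses the optimal guarantee is exactly a $p^k$ fraction of the full market's welfare, where $k\ge3$ is the largest number of winners and runners-up in any submarket.

We then study rich classes of $\lambda$-auctions, with finite boosts, that are closed under rescaling the boosts. For $m$ items and gross-substitutes bidders, the optimal guarantee becomes $\exp(-\Theta(\sqrt{(1-p)\,m\log m}))$ for each fixed $p$ and large $m$. It is inverse polynomial if these bidders each want a bounded number of items, and exponentially small if gross substitutes is weakened to submodular welfare. The matching examples are two-parameter convex cones of auctions. The guarantees rest on an identity that relates rescaling the boosts to removing bidders.

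## 1 Introduction

A supplier in a declining industry may know its former customers well and still not know which of them will return. It may also be tied to an auction format, with freedom only to tune the parameters. Suppose the format could extract the entire surplus from any group of customers announced in advance. Must some parameter setting perform well when the group is unknown?

Balcan, Prasad, and Sandholm [2] formalized this question. There are $m$ items and a known set $S$ of bidders, whose optimal welfare is $W(S)$. Each bidder participates independently with probability $p$. A class of auctions is *rich* if, for every submarket, some member extracts that submarket's full welfare. Under structural assumptions recalled in Section 2, their Theorem 4.3 finds in every rich class an auction with expected revenue

$$\Omega\left(\frac{p^2}{k^{1+\log_{1/\gamma}(4/p)}}\right)W(S).\tag{1}$$

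Here $k$ counts winners and runners-up, and $\gamma<1$ depends on the market. Their negative example without externalities retains a $p^2$ fraction, and their first open question is to close this gap. We close it, and then determine how the answer changes when the class does not depend on the unit of currency.

### 1.1 Summary of the contributions

In Section 3 we show that the best guarantee under the hypotheses of [2] is exactly $p^kW(S)$, for every $k\ge3$. This exceeds the expression in (1). It is attained by the auction tuned to the full market, so in the worst case richness gives the seller no way to adapt to shrinkage.

Most familiar classes of $\lambda$-auctions have a further property. They are *scale-invariant*: multiplying all boosts by a positive number keeps an auction in the class. This holds for mixed bundling auctions and for the $\Phi$-boosted and $\Gamma$-boosted classes of [2]. Our main theorem determines what this property is worth. Throughout, $0<p<1$ and $q=1-p$, and $R$ is the supremum of expected revenue over the class.

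**Theorem 1.1.**

*(a) For gross-substitutes bidders, every rich, scale-invariant class of $\lambda$-auctions with finite boosts satisfies*
$$R\ \ge\ \Omega(p\,m^{-10})\,\exp\left(-5\sqrt{q\,m\ln(m+1)}\right)W(S).$$

*(b) For every $p$ and all sufficiently large $m$, there are gross-substitutes bidders and a two-parameter convex cone of $\lambda$-auctions, satisfying all hypotheses of [2], for which*
$$R\ \le\ \exp\left(-\tfrac1{20}\sqrt{q\,m\ln m}\right)W(S).$$

Section 4 proves (a), and Section 5 proves (b). The same arguments give the following worst-case values of $R/W(S)$ for classes of $\lambda$-auctions, with $p$ and $r$ fixed and $m\to\infty$.

| Bidders | Rich | Rich and scale-invariant |
|---|---|---|
| Gross substitutes, each wanting at most $r$ items | $e^{-\Theta(m)}$ | $m^{-\Theta(r)}$ |
| Gross substitutes | $e^{-\Theta(m)}$ | $e^{-\Theta(\sqrt{m\log m})}$ |
| Submodular welfare | $e^{-\Theta(m)}$ | $e^{-\Theta(m)}$ |

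Like (1), these statements concern guarantees valid for every class with the given properties. A particular class can do much better.

### 1.2 Related work

**Shrinking markets** The model and the question come from [2], and we know of no published improvement of (1) under its hypotheses. Theorem 3.1 of [2] exhibits exponential loss when bidders care about what others receive, because welfare itself then collapses. Our examples have no externalities, and their expected welfare is at least $pW(S)$. Dobzinski and Uziely [4] study the departure of one bidder from a Bayesian single-item auction.

**Parameterized auctions** Affine maximizers are due to Roberts [12], and $\lambda$-auctions to Jehiel et al. [8]. Likhodedov and Sandholm [9] and Feldman et al. [5] obtain logarithmic revenue guarantees by varying a price level in a family of their choosing. We also vary one parameter, but the family is given to us, and its boosts may span arbitrarily many orders of magnitude. Hartline et al. [7] use scale invariance as a property of a single auction, whereas we impose it on a class.

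**Techniques** We use the core property of the Vickrey–Clarke–Groves (VCG) auction under submodular welfare [1], and an exchange theorem of Murota [10]. Our use of a Poincaré inequality to shorten a transition window follows the pattern of sharp-threshold arguments [11]. One component of our construction, an auction that may drop any one target bidder, adapts Proposition A.1 of [2].

## 2 Problem formulation

**Markets** Each of the $n$ bidders in $S$ has a monotone valuation $v_i$ on bundles, with $v_i(\emptyset)=0$. Let $\bar v_i$ be her value for all the items. For an allocation $\alpha$ and $Z\subseteq S$, put $v_Z(\alpha)=\sum_{i\in Z}v_i(\alpha)$ and $W(Z)=\max_\alpha v_Z(\alpha)$. We write $W=W(S)$ and assume $W>0$. An allocation has at most $m$ winners, so $\max_i\bar v_i\ge W/m$. We abbreviate $Z\cup\{i\}$ and $Z\setminus\{i\}$ to $Z+i$ and $Z-i$.

The random set $S_0$ contains each bidder independently with probability $p$. For a class $\mathcal M$ of incentive-compatible, individually rational auctions, let
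$$R=\sup_{M\in\mathcal M}\mathbb E[\mathsf{Rev}_M(S_0)].$$

A valuation is *$r$-demand* if every bundle has a sub-bundle of the same value with at most $r$ items. If all bidders have gross-substitutes valuations, then $Z\mapsto W(Z)$ is submodular [1].

**Auctions** We follow Appendix A of [2]. A $\lambda$-auction assigns a finite real boost $\lambda(\alpha)$ to every allocation among the bidders of $S$. Items assigned to absent bidders stay with the seller. When $Z$ participates, the auction chooses an allocation $\alpha_Z$ attaining
$$G(Z)=\max_\alpha\{v_Z(\alpha)+\lambda(\alpha)\},$$
breaking ties by a fixed order. Bidder $j\in Z$ pays
$$\pi_j(Z)=v_j(\alpha_Z)-\big(G(Z)-G(Z-j)\big).\tag{2}$$
Her payment and her utility $G(Z)-G(Z-j)$ both lie in $[0,v_j(\alpha_Z)]$. VCG is the case $\lambda=0$. An *affine maximizer* also multiplies each $v_j$ by a weight $w_j>0$ in the definition of $G$, and divides the difference in (2) by $w_j$. For either type of auction,
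$$\mathsf{Rev}(A)=W(A)\iff v_A(\alpha_A)=W(A)\ \text{ and }\ G(A-j)=G(A)\text{ for all }j\in A.\tag{3}$$

A class of $\lambda$-auctions is *scale-invariant* if, along with $\lambda$, it contains $\theta\lambda$ for every $\theta>0$, with some tie-breaking order.

**Assumptions** Let $\mathsf{win}(A)$ be the set of winners in an efficient allocation among the bidders of $A$, with ties broken by a fixed order on allocations. In our examples, this order prefers smaller values of $\sum_{j\text{ wins}}2^j$. As in [2], let
$$\omega(A)=\mathsf{win}(A)\cup\bigcup_{j\in A}\mathsf{win}(A-j),\qquad k=\max_{A\subseteq S}|\omega(A)|.$$
We call $(S,\mathcal M)$ *admissible* if it satisfies the hypotheses of [2]:

1. The function $W(\cdot)$ is submodular.
2. If $j\in\mathsf{win}(A)$ and $j\in A'\subseteq A$, then $j\in\mathsf{win}(A')$.
3. The class is *rich*: for every $A\subseteq S$, some $M\in\mathcal M$ has $\mathsf{Rev}_M(A)=W(A)$.
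4. The auction in condition 3 can be chosen to depend only on $\omega(A)$.

Condition 4 is the "global VCG-like" property, in the form used to prove Lemma 4.1 of [2]. The results of Section 4 do not use conditions 2 and 4.

## 3 Richness alone permits exponential loss

**Theorem 3.1.**

*(a) Every admissible pair has $R\ge p^kW$. Every rich class of affine maximizers has $R\ge p^{2m}W$.*

*(b) For every $p$, $m\ge2$ and $\varepsilon\in(0,1)$, there is a unit-demand market with $k=m+1$ that has an admissible class of $\lambda$-auctions with $R\le(p^m+\varepsilon)W$, and an admissible class of affine maximizers with $R\le(p^k+\varepsilon)W$.*

*Proof.* (a) Use the auction tuned to $S$. With probability at least $p^k$ we have $\omega(S)\subseteq S_0$. In that case $\omega(S_0)=\omega(S)$, and the revenue is $W(S_0)=W$.

For an affine maximizer, suppose that all winners of $\alpha_S$ and $\alpha_{S-j}$ participate. This has probability at least $p^{2m}$. These two allocations keep their scores, and no score increases. Hence a winner $j$ of $\alpha_S$ pays the same amount as in $S$. Sum over $j$.

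(b) Bidder $0$ wants only the first item, and values it at $1$. There are $N\ge m$ minor bidders, with $N$ so large that $q^{N-m}\le p^{m+1}$. Minor bidder $j$ wants any one of the other $m-1$ items, at value $\varepsilon_j>0$. These values are distinct and sum to at most $\varepsilon/2$.

Conditions 1 and 2 hold. The set $\omega(A)$ consists of bidder $0$, if present, and the best $m$ minor bidders of $A$ (all of them, if there are fewer).

For each $A$ we specify an auction that depends only on $\omega(A)$. Let $\alpha^*$ be the efficient allocation for $A$. Ties favor $\alpha^*$, and unlisted allocations have boosts so negative that they are never chosen. Each of these auctions satisfies (3).

*Fewer than $m$ minor bidders in $A$.* Give $\alpha^*$ the boost $-W(A)$. Give boost $0$ to the empty allocation, and to every allocation consisting of one desired item for one minor bidder outside $A$. Bidder $0$ can win only if all those outsiders are absent, which has probability at most $q^{N-m}$.

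*At least $m$ minor bidders in $A$.* Give $\alpha^*$ the boost $-W(A)$ and the empty allocation the boost $0$. Bidder $0$ can win only if $0\in A$ and all $m$ winners of $\alpha^*$ participate.

The minor bidders pay at most $\varepsilon/2$ in total, and $W\ge1$. This proves the claim for $\lambda$-auctions.

For affine maximizers, change the second case when $0\in A$. Let $j^*$ be the $m$th best minor bidder of $A$. Give her weight $1/\varepsilon_{j^*}$, and everyone else weight $1$. List only $\alpha^*$, with boost $1-W(A)$, and an allocation of one desired item to $j^*$, with boost $0$. Both score $1$ on $A$, so (3) holds. If $j^*$ is absent, bidder $0$ pays at most $\varepsilon/2$. If $j^*$ is present, bidder $0$ wins only when all $m$ winners of $\alpha^*$ are present too. The expected revenue is therefore at most $p^{m+1}+\varepsilon$. ∎

To compare this with (1), recall that $\gamma$ is the largest ratio $\varphi(A-j)/\varphi(A)$ with $j\in\omega(A)$, where $\varphi(A)=\frac1n\sum_iW(A-i)$. The function $\varphi$ is monotone and submodular, so its marginals at $A$ sum to at most $\varphi(A)$. Taking $|\omega(A)|=k$ gives $\gamma\ge1-1/k$, and hence $\ln(1/\gamma)\le1/(k-1)$. The fraction in (1) is thus at most $p^2(p/4)^{(k-1)\ln k}$, which is below $p^k$ for $k\ge3$.

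## 4 Main guarantee for scale-invariant classes

In this section $W(\cdot)$ is submodular, and $\mathcal M$ is a rich, scale-invariant class of $\lambda$-auctions. We identify three sources of revenue: competition, a gap in one bidder's set of values, and concentration of welfare among few bidders. We then show that a gross-substitutes market always offers one of them.

**Lemma 4.1.** *We have $\mathbb E[\mathsf{Rev}_{VCG}(S_0)]\le R$. Moreover, for $i\in Z$,*
$$\mathsf{Rev}_{VCG}(Z)\ge\bar v_i-\big(W(Z)-W(Z-i)\big).$$

*Proof.* Summing (2) gives
$$\mathsf{Rev}(Z)=G(Z)-\lambda(\alpha_Z)-\sum_{j\in Z}\big(G(Z)-G(Z-j)\big).\tag{4}$$
Thus the revenue of $\theta\lambda$ tends to that of VCG as $\theta\to0$, which proves the first claim. By submodularity, $\sum_{j\in Z-i}(W(Z)-W(Z-j))\le W(Z)-\bar v_i$. Substituting this in (4) with $\lambda=0$ proves the second. ∎

The next lemma is the main step. Take the auction that extracts everything from bidder $i$ when she is alone, and increase its scale from $0$ to $\infty$. Her utility moves continuously from its VCG value to zero. While it crosses a gap in her set of values, she must pay. The difficulty is that different submarkets might cross the gap at very different scales. We show that this cannot happen without producing revenue.

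**Lemma 4.2.** *Suppose an interval $(a,a+\Delta)\subseteq[0,\bar v_i]$, with $\Delta>0$, contains no value taken by $v_i$. Then*
$$R\ge p\cdot\min\left\{\frac{\Delta}{64m},\ \frac{\Delta^3}{256\,\bar v_iW}\right\}.$$

*Proof.* Assume $R<p\Delta/(64m)$. Choose $\lambda\in\mathcal M$ with revenue $\bar v_i$ on $\{i\}$. Let $G_s$ and $\mathsf{Rev}_s$ refer to the auction $e^s\lambda$, and write a dot for $d/ds$. All functions differentiated below are continuous and piecewise linear in $e^s$, so we may ignore their finitely many breakpoints. Away from these, $\dot G_s(Z)=e^s\lambda(\alpha_Z)$.

Let $T$ contain each bidder of $S-i$ independently with probability $p$. Put
$$u_s(T)=G_s(T+i)-G_s(T),\qquad U(s)=\mathbb E[u_s(T)]\in[0,\bar v_i].$$
By the definition of $R$,
$$p\,\mathbb E[\mathsf{Rev}_s(T+i)]+q\,\mathbb E[\mathsf{Rev}_s(T)]\le R.\tag{5}$$

*Step 1: if revenue is small, the crossing is slow.* Suppose $a<u_s(T)\le a+\Delta/2$. Bidder $i$ then receives value greater than $a$, hence at least $a+\Delta$, and so she pays at least $\Delta/2$. By (5),
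$$\xi(s):=\Pr\big(a<u_s(T)\le a+\Delta/2\big)\le\frac{2R}{p\Delta}<\frac1{32}.$$

Let $\psi$ equal $0$ up to $a$, equal $1$ from $a+\Delta/2$ on, and be linear in between. Put $f(s)=\mathbb E[\psi(u_s(T))]$. The boost of any chosen allocation is within $W$ of the largest boost, so $|\dot u_s(T)|\le W$. Consequently
$$|\dot f(s)|\le\frac{2W}{\Delta}\,\xi(s)\le\frac{4WR}{p\Delta^2}.\tag{6}$$

As $s\to-\infty$, $u_s(T)$ tends to $W(T+i)-W(T)$. If this limit is below $a+\Delta/2$, then Lemma 4.1 gives $\mathsf{Rev}_{VCG}(T+i)\ge\Delta/2$. That event has probability at most $2R/(p\Delta)$, so $f(s)>3/4$ for sufficiently negative $s$.

By (3), $v_i(\alpha)+\lambda(\alpha)\le\max\lambda$ for all $\alpha$. Thus $v_i$ vanishes on every maximizer of $\lambda$. Only these allocations are chosen when $s$ is large, and then $f(s)=0$.

It follows that there is an interval $I$ on which $f$ passes from $3/4$ to $1/4$ while staying between these values.

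*Step 2: rescaling is related to removing bidders.* Fix $s$ and drop it from the notation. For $j\in T$, let $D_j=u(T)-u(T-j)$. Subtracting (4) for $T$ from (4) for $T+i$ gives the identity
$$\mathsf{Rev}(T+i)-\mathsf{Rev}(T)=-\dot u(T)-\sum_{j\in T}D_j.\tag{7}$$

We next bound the negative terms of this sum. Write $Z=T+i$, so that
$$D_j=\big(G(Z)-G(Z-j)\big)-\big(G(T)-G(T-j)\big).$$
This is nonnegative unless $j$ is one of the at most $m$ winners of $\alpha_T$. Also, $G(T-j)\ge G(Z)-v_i(\alpha_Z)-v_j(\alpha_Z)$, which rearranges to
$$-D_j\le\pi_i(Z)+\pi_j(Z)\le\mathsf{Rev}(Z).$$
Together with (7), these facts give
$$\sum_{j\in T}|D_j|\le-\dot u(T)+\mathsf{Rev}(T)+2m\,\mathsf{Rev}(T+i).\tag{8}$$

*Step 3: the crossing is fast.* Let $T'$ be an independent copy of $T$. Changing $T$ into $T'$ one coordinate at a time gives the Poincaré inequality
$$\mathbb E|u(T)-u(T')|\le2pq\sum_{j\ne i}\mathbb E|u(T+j)-u(T-j)|=2q\,\mathbb E\sum_{j\in T}|D_j|.$$
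By (8) and (5), the right side is at most $-2q\dot U+4mR/p\le-2q\dot U+\Delta/16$.

On $I$ we have $\Pr(u>a+\Delta/2)\ge f-\xi$ and $\Pr(u\le a)\ge1-f-\xi$. The product of these probabilities is at least $f(1-f)-\xi\ge1/8$. Therefore $\mathbb E|u(T)-u(T')|\ge\Delta/8$, and so $-\dot U\ge\Delta/32$ on $I$.

Since $0\le U\le\bar v_i$, the interval $I$ has length at most $32\bar v_i/\Delta$. Integrating (6) over it yields
$$\frac12\le\frac{32\bar v_i}{\Delta}\cdot\frac{4WR}{p\Delta^2},$$
which is the second bound in the statement. ∎

Let $\eta=1/(20m^3)$. Call bidder $i$ *large* if $\bar v_i\ge\eta W$. Let $L$ be the set of large bidders, and let $\kappa=p|L|$ be the expected number of them who participate. A slight rescaling makes the remaining bidders harmless.

**Lemma 4.3.** $R\ge\dfrac{p}{2m}\,e^{-4q\kappa}\,W.$

*Proof.* If $p\ge1/2$, take $A=L$. Otherwise let $A$ consist of one bidder with the highest $\bar v_i$. In both cases $A\subseteq L$ and $W(A)\ge W/m$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$,
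$$\Pr(S_0\cap L=A)\ge p\max\{p,q\}^{|L|}\ge p\,e^{-4q\kappa}.$$

Choose $\lambda\in\mathcal M$ with revenue $W(A)$ on $A$, and let $\delta=1/(4m)$. Let $G$ refer to $\lambda$ and $G'$ to $(1-\delta)\lambda$. For every $X\subseteq S$,
$$G'(X)=\max_\alpha\big\{(1-\delta)\big(v_X(\alpha)+\lambda(\alpha)\big)+\delta v_X(\alpha)\big\}.$$

Suppose $Z\cap L=A$, and let $\alpha$ be the allocation that the rescaled auction chooses on $Z$. Bidders outside $L$ contribute at most $\sigma=m\eta W$ to any allocation. Using (3),
$$(1-\delta)G(A)+\delta W(A)\le G'(Z)\le(1-\delta)G(A)+\delta v_A(\alpha)+\sigma.$$
Hence $v_A(\alpha)\ge W(A)-\sigma/\delta$.

For $j\in A$ we also have $G'(Z-j)\ge(1-\delta)G(A-j)=(1-\delta)G(A)$. Her utility is therefore at most $\delta W(A)+\sigma$. There are at most $m$ winners, so the revenue on $Z$ is at least
$$W(A)-\frac\sigma\delta-m\big(\delta W(A)+\sigma\big)=\frac34W(A)-\frac W{4m}\ge\frac W{2m}.\qquad∎$$

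When there are many large bidders and little competition, one of them must be nearly satisfied by a few items. To deduce that her values have a gap, we use the following result. It combines Murota's theorem [10] with the equivalence of gross substitutes and M$^\natural$-concavity [6].

**Exchange property.** *If $v$ is a gross-substitutes valuation, $X$ and $Y$ are bundles, and $I\subseteq X\setminus Y$, then some $J\subseteq Y\setminus X$ with $|J|\le|I|$ satisfies*
$$v(X)+v(Y)\le v((X\setminus I)\cup J)+v((Y\setminus J)\cup I).$$

*Proof of Theorem 1.1(a).* If $\kappa<8$, Lemma 4.3 suffices, so assume $\kappa\ge8$. A Chernoff bound gives $\Pr(|S_0\cap L|<\kappa/2)\le1/e$. Lemma 4.1 and Markov's inequality give $\Pr(\mathsf{Rev}_{VCG}(S_0)>2R)\le1/2$. Hence some set $Z$ has at least $\kappa/2$ large bidders and VCG revenue at most $2R$.

In an efficient allocation for $Z$, some large bidder $i\in Z$ receives a bundle $B$ with $|B|\le2m/\kappa$. By Lemma 4.1,
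$$v_i(B)\ge W(Z)-W(Z-i)\ge\bar v_i-2R.$$

For any bundle $Y$, apply the exchange property with $X=B$ and $I=B\setminus Y$. It gives $Y'\subseteq Y$ with $|Y'|\le|B|$ and $v_i(B)+v_i(Y)\le v_i(Y')+\bar v_i$. Thus
$$v_i(Y')\le v_i(Y)\le v_i(Y')+2R.$$
All values of $v_i$ are therefore covered by at most $N=(m+1)^{2m/\kappa}$ intervals of length $2R$.

One possibility is that $R\ge\eta W/(4N)$. Otherwise, the uncovered part of $[0,\bar v_i]$ has length at least $\eta W/2$ and at most $N$ components, so Lemma 4.2 applies with $\Delta=\eta W/(2N)$. In either case,
$$R\ge\frac{p}{256m}\left(\frac{\eta}{2N}\right)^3W=\Omega(p\,m^{-10})\,e^{-6m\ln(m+1)/\kappa}\,W.$$

Take the better of this bound and Lemma 4.3. The smaller of $4q\kappa$ and $6m\ln(m+1)/\kappa$ is at most their geometric mean, which is less than $5\sqrt{qm\ln(m+1)}$. ∎

### 4.1 Application to bounded demand

For bidders who want few items, Lemma 4.2 alone gives a polynomial guarantee.

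**Theorem 4.4.** *If $W(\cdot)$ is submodular and all bidders are $r$-demand, then every rich, scale-invariant class of $\lambda$-auctions satisfies*
$$R\ge\frac{p}{256\,m^2(m+1)^{3r}}\,W.$$

*Proof.* Choose $i$ with $\bar v_i\ge W/m$. Her valuation takes at most $(m+1)^r$ values, so Lemma 4.2 applies with $\Delta=\bar v_i/(m+1)^r$. ∎

## 5 How to build a fragile class

Lemma 4.2 indicates what an example needs. The auctions must be able to withdraw a bidder's bundle in steps so small that she never pays much to prevent the next one.

**Definition 5.1.** A market with $pn\ge4$ is a *ladder of height $V$*, for a positive integer $V$, if the following hold.

1. All values lie in $[0,V]$, and $W(A)$ depends only on $|A|$.
2. For every $Z$ with $|Z|\le2pn$, every $j\in Z$ and every $\ell\in\{0,\dots,V\}$, some allocation gives value $\ell$ to $j$ and value $V$ to each other member of $Z$.
3. There are $m_0$ items that never affect anyone's value, with $(n+1)^{m_0}\ge2^n(2nV+1)$.

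**Lemma 5.2.** *For every ladder of height $V$, there are boost vectors $\lambda_1,\lambda_2$ such that the cone $\{x\lambda_1+y\lambda_2:x,y\ge0\}$, with ties broken toward lower boosts, is rich and satisfies*
$$R\le\left(\frac3V+5e^{-pqn/8}\right)W.$$

*Proof.* We arrange the allocations in a long sequence of stages. The two parameters select an interval of that sequence.

*Stages.* A *cap* is a vector $c\in\{0,\dots,V\}^S$. An allocation *obeys* $c$ if each bidder $j$ receives value at most $c_j$. Write $c(Z)=\sum_{j\in Z}c_j$. A *stage* is a set of caps, and it is *open* if its only cap is $\mathbf V=(V,\dots,V)$. Each nonempty $A\subseteq S$ receives a block of stages, as follows.

- If $|A|>pn/4-1$, call $A$ *wide*. Its block is a single stage. The caps of this stage are obtained from $\mathbf V$ by setting the entry of one member of $A$ to zero.
- Otherwise call $A$ *narrow*, and put $z=|A|V$. Let $c^0$ be $0$ on $A$ and $V$ elsewhere, and let $e^A=\mathbf V-c^0$. Form a chain $c^0\le c^1\le\dots\le c^z=\mathbf V$ by raising the members of $A$ one after another, one unit at a time. The block of $A$ is
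$$\{c^{z-1}\},\dots,\{c^0\},\ \{c^0,e^A\},\ \{c^1\},\dots,\{c^{z-1}\}.$$

Concatenate the blocks, with an open stage at each end and between any two blocks. Number the stages from $0$. There are at most $2^n(2nV+1)$ of them, so each number can be encoded by a different assignment of the worthless items.

Set $t(\alpha)=t$ if $\alpha$ encodes $t$ and obeys a cap of stage $t$. Set $t(\alpha)=0$ for all remaining allocations. The value vectors available at a stage are then exactly the feasible ones that obey one of its caps.

With $H=W+1$, define
$$\lambda_1(\alpha)=-H^{-t(\alpha)},\qquad\lambda_2(\alpha)=-H^{t(\alpha)}.$$
Fix $x,y\ge0$. Let $K_t=xH^{-t}+yH^t$, let $t_0$ be a stage minimizing $K_t$, and put $C_t=K_t-K_{t_0}$. Adding a constant to all boosts does not change an auction, so we treat stage $t$ as having boost $-C_t$.

Call a stage *usable* if $C_t\le W$, and *cheap* if $C_t\le1$. Only usable stages are ever chosen. The cheap stages form an interval, since $K_t$ is convex in $t$.

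A direct calculation gives $K_{t+2}-K_{t+1}\ge H(K_{t+1}-K_t)$. Summing these inequalities shows that $C_{t+1}\ge HC_t$ for $t\ge t_0$. Symmetrically, $C_{t-1}\ge HC_t$ for $t\le t_0$. Therefore
$$\text{every usable stage is cheap or adjacent to a cheap stage.}\tag{9}$$

*Richness.* Given consecutive stages $t,t+1$ and $w\in[0,W]$, take $x=H^{t+1}$ and $y=(1+w/W)H^{-t}$. Then $K_{t+1}-K_t=w$. Both $K_{t-1}-K_t$ and $K_{t+2}-K_t$ are at least $HW-2$, which exceeds $W$ because $W\ge4$. Thus only stages $t$ and $t+1$ are usable, with boosts $0$ and $-w$.

For wide $A$, let $t$ be its single stage. Take $w=W(A)-W(A-j)$, which is the same for all $j\in A$. Then $G(A)=G(A-j)=W(A)-w$.

For narrow $A$, let $t$ be the stage $\{c^0\}$, and take $w=W(A)=|A|V$. Then $G(A)=G(A-j)=0$.

In both cases, stage $t+1$ contains a maximizer that is efficient for $A$. Among tied allocations, a lower boost means higher welfare, so an efficient allocation is chosen. By (3), the revenue on $A$ is $W(A)$.

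*Revenue.* Fix any $x,y\ge0$, and suppose $pn/2\le|Z|\le2pn$. Every cap in the construction has at most one entry outside $\{0,V\}$. By property 2, the best welfare of any $Z'\subseteq Z$ under such a cap $c$ is exactly $c(Z')$. There are three cases.

1. *Some open stage is cheap.* Then $|Z'|V-1\le G(Z')\le|Z'|V$ for all $Z'\subseteq Z$. By (2), each bidder pays at most $1$.

2. *The cheap stages lie in the block of a wide set $A$.* This block is then the stage $t_0$. Unless $A\subseteq Z$, we have $G(Z')=|Z'|V$ for all $Z'\subseteq Z$, and nobody pays.

3. *The cheap stages lie in the block of a narrow set $A$.* Let $Z'$ be $Z$ or some $Z-j$. Since $|Z|\ge2|A|+2$, we have $c^0(Z')>e^A(Z')$. By (9), the allocation chosen on $Z'$ therefore obeys a cap of the chain. Let $c^\ell$ be the highest chain cap in a cheap stage. Again by (9), no usable stage has a chain cap above $c^{\ell+1}$. Hence
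$$|G(Z')-c^\ell(Z')|\le1\quad\text{and}\quad v_j(\alpha_Z)\le c^\ell_j+1.$$
By (2), each bidder pays at most $3$.

Apart from the exception in case 2, the revenue is at most $3|Z|\le3W/V$. That exception has probability $p^{|A|}\le e^{1-pqn/4}$. By Chernoff bounds, $|S_0|$ falls outside $[pn/2,2pn]$ with probability at most $2e^{-pn/8}$. Revenue never exceeds $W$, and the lemma follows. ∎

It remains to build tall ladders from few items. Part (a) below is Theorem 1.1(b).

**Theorem 5.3.** *Fix $p$. For all sufficiently large $m$, each of the following is attained by an admissible pair whose class is a two-parameter convex cone of $\lambda$-auctions.*

*(a) Gross-substitutes bidders, with $R\le\exp(-\frac1{20}\sqrt{qm\ln m})\,W$.*

*(b) Gross-substitutes, $r$-demand bidders, for any fixed $r\ge1$, with $R=O(m^{-r})\,W$.*

*(c) Bidders with submodular valuations, with $R\le e^{-\Omega(m)}\,W$.*

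*Proof.* For (a) and (b), take integers $g$ and $r$ with $4gr\le m$. Create $r$ groups of items, indexed by $t=0,\dots,r-1$. Group $t$ has $g$ items worth $(g-1)g^t$, and one item worth $dg^t$ for each $d=1,\dots,g-2$. The remaining items, at least $m/2$ of them, are worthless.

There are $n=\lfloor g/(2p)\rfloor$ bidders. Each values a bundle at the sum, over the groups, of its best item in that group. This is a sum of unit-demand valuations on disjoint sets of items, so it is gross substitutes and $r$-demand.

The market is a ladder of height $V=g^r-1$. Property 1 is immediate. Property 2 follows by writing $\ell$ in base $g$, since $2pn\le g$. For the parameters chosen below, $n\to\infty$, $n=O(m)$ and $\ln V\le m$, so property 3 holds for large $m$.

We check admissibility. Welfare is submodular, and $\mathsf{win}(A)$ consists of the first $\min\{|A|,2g-2\}$ members of $A$. This gives conditions 1 and 2, and Lemma 5.2 gives condition 3. A set with $|A|\le2g-2$ is determined by $\omega(A)$. On every larger set, all marginal contributions are zero, so VCG extracts the full welfare. VCG belongs to the cone, and condition 4 follows.

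Lemma 5.2 now gives $R/W=O(g^{-r}+e^{-qg/16})$. For (a), choose $g=\lceil\sqrt{m\ln m/q}\,\rceil$ and $r=\lfloor m/(4g)\rfloor$. Then
$$\frac{qg}{16}\ge\frac1{16}\sqrt{qm\ln m},\qquad r\ln g\ge\left(\frac18-o(1)\right)\sqrt{qm\ln m}.$$
For (b), choose $g=\lfloor m/(4r)\rfloor$.

For (c), take $n=\lfloor m/4\rfloor$ and $V=2^n-1$. Each bidder has a private item, worth $V$ to her and nothing to the others. There are $n$ common items worth $1,2,4,\dots,2^{n-1}$, and the rest are worthless. A bidder's value is the total worth of her items, truncated at $V$. This valuation is submodular.

Here $W(A)=|A|V$ and $\mathsf{win}(A)=\omega(A)=A$, so every rich class is admissible. Binary expansion shows that the market is a ladder of height $V$ for large $m$. Lemma 5.2 completes the proof. ∎

Revenue on these cones is linear in $(x,y)$ between the lines along which two allocations tie. The classes are therefore $(2,(n+1)^{2m+1})$-delineable in the sense of [3]. The examples thus also limit the revenue guarantee for the learned auction in Theorem 1.1 of [2], however many samples are used.

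## 6 Conclusions and future research

Under the hypotheses of [2], the worst-case fraction of welfare preserved as revenue is exactly $p^k$ for $k\ge3$. For $\lambda$-auctions, closure under rescaling changes the answer, by an amount that depends on how finely the bidders' values can be subdivided.

Several questions remain. We have not determined the constant in the exponent of Theorem 1.1. For unit-demand bidders and fixed $p$, the optimal guarantee for rich, scale-invariant classes lies between $\Omega(m^{-5})$ and $O(m^{-1})$. Lemma 4.2 relies on a Poincaré inequality for independent participation, and it would be interesting to know which correlated distributions admit a substitute. Finally, one may ask for a natural closure property under which richness gives a polynomial guarantee for all gross-substitutes bidders.
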